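\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}

\renewcommand{\emptyset}{\varnothing}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\err}{\operatorname{Err}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{Sharp bounds for integrated gradient cohort Shapley}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrated gradient cohort Shapley (IGCS) is a fast substitute for the cohort Shapley (CS) measure of variable importance. Hama, Mase and Owen support it by proving that its value function is nearly multilinear outside an exceptional set $H_\epsilon\subseteq[0,1]^d$. When each of $n$ subjects differs from the target in at least $m$ variables, they bound the volume of $H_\epsilon$ by $n^2\epsilon^{-1}e^{-m/4}$. We find the exact worst case volume. It is the probability that a Poisson variable with mean $\log(n/\epsilon)$ is at least $m$, which decays factorially in $m$. This holds whenever the earlier bound is below one, and more generally for $m\ge(2+o(1))\log(n/\epsilon)$, where the constant $2$ is best possible. We then bound the distance from IGCS to CS itself. For responses in $[0,1]$ and $m/d\to a\in(0,1)$, the worst case $\ell_p$ distance has order $d^{1/p-1}\log n$, and we find its leading constant for every $1\le p\le\infty$. Thus $d\gg\log n$ is exactly the condition for uniform agreement coordinate by coordinate, while no growth of $d$ ensures agreement in $\ell_1$.
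\end{abstract}

\section{Introduction}

A variable importance measure is often chosen for its axioms and then replaced by something cheaper to compute. One then needs to know how much was lost. The cohort Shapley (CS) measure of \cite{mase} is a case in point. It needs only the observed predictors and responses, so it applies when the prediction function is unavailable, but its definition involves all $2^d$ subsets of the $d$ variables. \cite{hmo} extend the CS value function smoothly to $[0,1]^d$ and apply the integrated gradients (IG) method of \cite{sty} to the extension. The result, IGCS, takes $O(nd)$ operations per quadrature node for $n$ subjects.

The main theoretical support for IGCS is Theorem 2 of \cite{hmo}. The extended value function is a ratio of multilinear functions, and IG returns Shapley values for multilinear functions. The theorem concerns the set $H_\epsilon$ on which the denominator is at least $1+\epsilon$. It states that if each of the $n$ subjects other than the target is dissimilar to the target in at least $ad$ variables, then for $0<\epsilon<1$ and uniformly distributed $\bsz$,
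\begin{equation}\label{eq:old}
\Pr(\bsz\in H_\epsilon)\le\frac{n^2}{\epsilon}\exp\Bigl(-\frac{\lfloor ad\rfloor}4\Bigr).
\end{equation}

We strengthen this result in two ways. First, with $m=\lceil ad\rceil$ and $L=\log(n/\epsilon)$, we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\Pr(\bsz\in H_\epsilon)\le\frac{\epsilon}{n}\sum_{k=m}^\infty\frac{L^k}{k!}.
\end{equation}
This holds wherever \eqref{eq:old} is informative, and it is attained, so no smaller bound is possible. For $n=2000$, $\epsilon=0.01$ and $ad=100$, the bound falls from $5.6\times10^{-3}$ to $2.8\times10^{-55}$.

Second, a volume bound does not by itself limit the difference between IGCS and CS. Under the same assumption on the data, we bound that difference in every $\ell_p$ norm, with asymptotically exact constants. The condition $d\gg\log n$ proposed by \cite{hmo} turns out to be the right one for the largest absolute error. Other norms require more, and the two methods can give opposite signs to every variable for arbitrarily large $d$.

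Section~\ref{sec:rel} describes earlier work and Section~\ref{sec:notation} sets out the definitions. Section~\ref{sec:volume} proves \eqref{eq:new} and shows that its range of validity is asymptotically sharp. Section~\ref{sec:error} finds the worst case error of IGCS. Section~\ref{sec:examples} works through some examples and Section~\ref{sec:conc} concludes. One lower bound construction is in an appendix.

\section{Related Works}\label{sec:rel}

The closest work is \cite{hmo}. Besides \eqref{eq:old}, that paper counts the exceptional corners of the cube and examines the first Taylor term at which IGCS and CS disagree. We know of no later sharpening of \eqref{eq:old}, and of no earlier bound on the distance between the two attributions.

When similarity means equality, CS is the conditional expectation Shapley value of \cite{sn} for the empirical distribution. \cite{vdb} prove that such values are \#P-hard to compute. IG is the diagonal formula of \cite{as}, and its agreement with the Shapley value on multilinear functions is due to \cite{owen}. \cite{ward} and \cite{feng} compare IG with interventional Shapley values. \cite{ks} combine Owen's formula with the Cauchy--Schwarz inequality to bound the Euclidean norm of the Shapley vector of any bounded game. We use that argument in Theorem~\ref{thm:norms}, adding a variance estimate specific to cohorts.

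The volume of $H_\epsilon$ is a tail probability for a sum of dependent products of uniform variables. Bounds for sums that use only the marginal distributions are given by \cite{rusch}, \cite{vw} and \cite{lt}. Marginal information alone cannot give \eqref{eq:new}; see Remark~\ref{rem:marginal}. \cite{bock} and \cite{dp} give exact tail comparisons for linear combinations of gamma variables, whereas our event is nonlinear in those variables. Our proof begins by splitting the event among exponentially tilted measures, a device related to the likelihood ratio identity of \cite{sy}.

\section{Notation and Background}\label{sec:notation}

Write $[d]=\{1,\dots,d\}$. The data consist of a target subject $t$ and $n\ge1$ other subjects. Subject $i$ has predictors $\bsx_i$ and a real response $y_i$, which may be a prediction $f(\bsx_i)$. Let $J_i\subseteq[d]$ be the set of variables in which $\bsx_i$ is dissimilar to $\bsx_t$, so that $J_t=\emptyset$. Any choice of the other sets can be realized with binary predictors. Our standing assumption is that
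\begin{equation}\label{eq:sep}
|J_i|\ge m\quad\text{for all }i\ne t,
\end{equation}
for an integer $1\le m\le d$. The assumption behind \eqref{eq:old} gives \eqref{eq:sep} with $m=\lceil ad\rceil$. Logarithms are natural unless a base is shown.

\subsection{Shapley Value and CS}

The cohort of $u\subseteq[d]$ is $C_u=\{i\mid J_i\cap u=\emptyset\}$. It always contains $t$. Let $\nu(u)$ be the mean response in $C_u$. The CS vector $\phi$ is the Shapley value of $\nu$. That is, when the variables arrive in a uniformly random order, $\phi_j$ is the expected change in $\nu$ at the arrival of $j$. Equivalently,
\begin{equation}\label{eq:shap}
\phi_j=\frac1d\sum_{k=0}^{d-1}\e\bigl(\nu(u_k\cup\{j\})-\nu(u_k)\bigr),
\end{equation}
where $u_k$ is a uniformly random $k$-element subset of $[d]\setminus\{j\}$. If $U_\alpha$ contains each variable independently with probability $\alpha$, then the formula of \cite{owen} is
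\begin{equation}\label{eq:owen}
\phi_j=\int_0^1\e\bigl(\nu(U_\alpha\cup\{j\})-\nu(U_\alpha\setminus\{j\})\bigr)\rd\alpha.
\end{equation}

\subsection{Integrated Gradients for Cohort Shapley}

For $\bsz\in[0,1]^d$, the soft similarity and soft cohort mean of \cite{hmo} are
$$
s_i(\bsz)=\prod_{j\in J_i}(1-z_j)\quad\text{and}\quad
\nu(\bsz)=\frac{\sum_iy_is_i(\bsz)}{\sum_is_i(\bsz)},
$$
where the sums include $t$. The IGCS vector is $\psi=\int_0^1\nabla\nu(\alpha\bsone)\rd\alpha$, with $\bsone=(1,\dots,1)$. Both $\phi$ and $\psi$ have components summing to $\nu([d])-\nu(\emptyset)$. The exceptional set is
$$
H_\epsilon=\Bigl\{\bsz\in[0,1]^d\Bigm|\sum_{i\ne t}s_i(\bsz)\ge\epsilon\Bigr\}.
$$
We allow any $0<\epsilon<n$. This includes $H_1$, the set where the geometric series for $1/(1+\sum_{i\ne t}s_i)$ diverges. In probability statements, $\bsz$ is uniform on $[0,1]^d$.

\section{The Exceptional Set for Large $d$}\label{sec:volume}

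The gamma distribution with shape $m$ has density and distribution function
$$
g_m(r)=\frac{e^{-r}r^{m-1}}{(m-1)!}\quad\text{and}\quad
G_m(r)=e^{-r}\sum_{k=m}^\infty\frac{r^k}{k!},\qquad r\ge0.
$$
If all $n$ subjects share one dissimilarity set of size $m$, then $H_\epsilon$ has volume $G_m(L)$, which is the right side of \eqref{eq:new}. We will show that this is the worst case provided that
\begin{equation}\label{eq:range}
m-2L\ge\sqrt{\tfrac m2\log_2(8m)}.
\end{equation}
The main step is an inequality in one variable.

\begin{lemma}\label{lem:ray}
Let $L>0$ satisfy \eqref{eq:range} and let $R$ have density $g_m$. There are constants $\beta>1$ and $0<\gamma<1$, depending only on $m$ and $L$, such that
\begin{equation}\label{eq:ray}
\e\bigl(e^{\beta(w(R)-R)}1\{w(R)\le L\}\bigr)\le G_m(L)\bigl(2^m\e(e^{-w(R)})\bigr)^\gamma
\end{equation}
for every differentiable concave function $w$ on $[0,\infty)$ with $0<w'\le1$.
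\end{lemma}

\begin{proof}
We first choose the constants. Let $D=1-2L/m\in(0,1)$ and $\kappa=g_m(L)/G_m(L)$. The ratio
$$
\frac{G_m(r)}{g_m(r)}=\sum_{k=1}^\infty\frac{r^k}{m(m+1)\cdots(m+k-1)}
$$
is increasing in $r$, so $\log G_m$ is concave and
$$
K:=G_m(L)e^{-\kappa L}=\max_{r\ge0}G_m(r)e^{-\kappa r}.
$$
The same series gives $1/\kappa\le L/(m-L)$, that is, $1+\kappa\ge2/(1-D)$. Set
$$
\gamma=\frac{2D}{1+D},\qquad\beta=\kappa-\gamma,\qquad c=1-\frac\gamma2=\frac1{1+D}.
$$
Then $0<\gamma<1$ and $\beta\ge1+2D/(1-D)-2D/(1+D)>1$. Also
$$
\frac{1+\beta}{1+\kappa}=1-\frac{\gamma}{1+\kappa}\ge1-\frac{D(1-D)}{1+D}=c(1+D^2).
$$
By \eqref{eq:range}, $(1+D^2)^m\ge2^{mD^2}\ge\sqrt{8m}\ge e\sqrt m$. Since $m!\le e\sqrt m(m/e)^m$, we obtain
\begin{equation}\label{eq:endpoint}
\Bigl(\frac c{1+\beta}\Bigr)^m\le\frac1{e\sqrt m\,(1+\kappa)^m}
\le\frac{e^{-m}}{m!}\Bigl(\frac m{1+\kappa}\Bigr)^m\le K.
\end{equation}
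The last step uses $G_m(r)\ge e^{-r}r^m/m!$ at $r=m/(1+\kappa)$.

Let $I$ be the left side of \eqref{eq:ray} and let $\Lambda=2^m\e(e^{-w(R)})$. We must show that $I\Lambda^{-\gamma}\le e^{\kappa L}K$. If $w(0)\ge L$, then $I=0$. If $w<L$ everywhere, then $I\le e^{\beta L}(1+\beta)^{-m}$ and $\Lambda\ge2^me^{-L}$, and the claim follows from $2^{-\gamma}\le c$ and \eqref{eq:endpoint}.

Otherwise $w(\rho)=L$ for a unique $\rho>0$. Put $\theta=w'(\rho)\in(0,1]$. By concavity, $w(r)\le L+\theta(r-\rho)$ for all $r\ge0$, and so
$$
I\le e^{\beta(L-\theta\rho)}\int_0^\rho g_m(r)e^{-\beta(1-\theta)r}\rd r
\quad\text{and}\quad
\Lambda\ge\Bigl(\frac2{1+\theta}\Bigr)^me^{-(L-\theta\rho)}.
$$
Bernoulli's inequality gives $((1+\theta)/2)^\gamma\le\ell$, where $\ell=1-\gamma(1-\theta)/2=\theta+(1-\theta)c$. Therefore
$$
e^{-\kappa L}I\Lambda^{-\gamma}\le\ell^me^{-\kappa\theta\rho}
\int_0^\rho\frac{r^{m-1}}{(m-1)!}e^{-[\theta+(1-\theta)(1+\beta)]r}\rd r.
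$$
Substitute $v=\ell r$ and write $\sigma=\ell\rho$ and $\eta=\theta/\ell$. Then $1-\eta=(1-\theta)c/\ell\ge0$, and the right side equals
$$
\int_0^\sigma\bigl(e^{-v-\kappa\sigma}\bigr)^{\eta}\bigl(e^{-(1+\beta)v/c}\bigr)^{1-\eta}\frac{v^{m-1}}{(m-1)!}\rd v.
$$
By H\"older's inequality, the definition of $K$ and \eqref{eq:endpoint}, this is at most
\[
\bigl(G_m(\sigma)e^{-\kappa\sigma}\bigr)^\eta\Bigl(\frac c{1+\beta}\Bigr)^{m(1-\eta)}\le K.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:volume}
Assume \eqref{eq:sep}, let $0<\epsilon<n$, and suppose that $L=\log(n/\epsilon)$ satisfies \eqref{eq:range}. Then
$$
\Pr(\bsz\in H_\epsilon)\le G_m(L)\le\frac{2\epsilon}n\,\frac{L^m}{m!}.
$$
The first inequality is an equality if and only if the sets $J_i$ for $i\ne t$ are all the same set of size $m$.
\end{theorem}

\begin{proof}
Removing elements from $J_i$ enlarges $H_\epsilon$, so we may take $|J_i|=m$ for all $i\ne t$. The variables $E_j=-\log(1-z_j)$ are independent standard exponentials. Let $M=n^{-1}\sum_{i\ne t}s_i(\bsz)$. Then $\e(M)=2^{-m}$ and $H_\epsilon=\{M\ge e^{-L}\}$. Take $\beta$ and $\gamma$ from Lemma~\ref{lem:ray}. Because $\beta>1$, Jensen's inequality gives $n^{-1}\sum_{i\ne t}(s_i/M)^\beta\ge1$. Hence
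\begin{equation}\label{eq:split}
\Pr(\bsz\in H_\epsilon)\le\frac1n\sum_{i\ne t}\e\bigl((s_i/M)^\beta1\{M\ge e^{-L}\}\bigr).
\end{equation}

Fix $i\ne t$ and let $R=\sum_{j\in J_i}E_j$, so that $s_i=e^{-R}$ and $R$ has density $g_m$. Let $\mathcal F$ be generated by the proportions $E_j/R$ for $j\in J_i$ and by $E_j$ for $j\notin J_i$. A sum of independent standard exponentials is independent of its proportions, so $R$ is independent of $\mathcal F$. Now $M=e^{-w(R)}$, where
$$
w(r)=-\log\Bigl(\frac1n\sum_{k\ne t}c_ke^{-\theta_kr}\Bigr),\qquad
\theta_k=\sum_{j\in J_k\cap J_i}\frac{E_j}R,\qquad
c_k=\prod_{j\in J_k\setminus J_i}e^{-E_j}.
$$
The function $w$ is $\mathcal F$-measurable. It is concave because a sum of exponentials is log-convex. Its derivative is an average, with positive weights, of the numbers $\theta_k\in[0,1]$, and $\theta_i=1$. Thus $0<w'\le1$. We apply Lemma~\ref{lem:ray} conditionally on $\mathcal F$, and then Jensen's inequality with $\gamma<1$. Term $i$ of \eqref{eq:split} is then at most
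$$
G_m(L)\,\e\bigl((2^m\e(M\mid\mathcal F))^\gamma\bigr)\le G_m(L)\bigl(2^m\e(M)\bigr)^\gamma=G_m(L).
$$
This proves the first inequality. The second follows by comparison with a geometric series, since $L<m/2$.

We saw above that a common set of size $m$ gives equality. Consider any other configuration. If $n=1$, the volume is $G_{|J_i|}(L)<G_m(L)$. If $n\ge2$, the sets can be reduced to sets of size $m$ that are not all equal. Then the $s_i$ are almost surely not all equal. Since $\beta>1$ and $H_\epsilon$ has positive volume, \eqref{eq:split} is strict.
\end{proof}

\begin{corollary}
For $0<\epsilon<1$, inequality \eqref{eq:new} holds whenever the right side of \eqref{eq:old} is below one.
\end{corollary}

\begin{proof}
For $n=1$, \eqref{eq:new} needs no condition. For $n\ge2$, we have $m/4>L+\log2>2\log2$. Thus $m\ge6$ and $m-2L>m/2+2\log2$, so
$$
\frac{(m-2L)^2}m>\frac m4+2\log2\ge\frac12\log_2(8m).
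$$
The last inequality holds at $m=6$, and from there its left side grows faster than its right side. This gives \eqref{eq:range}.
\end{proof}

\begin{remark}\label{rem:marginal}
The product structure is needed. Take two equal variables distributed as $e^{-R}$. In the second one, exchange a thin slice of values just below $e^{-L}$ with a slice of equal probability near $1$. The marginal distributions are unchanged, but the average is now at least $e^{-L}$ with probability greater than $G_m(L)$.
\end{remark}

For large $m$, condition \eqref{eq:range} reads $m\ge(2+o(1))L$. The constant $2$ cannot be lowered.

\begin{theorem}\label{thm:two}
Let $m\to\infty$ with $d>m$, $n\ge2$ and $m/L\to c\in(1,2)$. For all large $m$ there are sets satisfying \eqref{eq:sep} with $\Pr(\bsz\in H_\epsilon)>G_m(L)$.
\end{theorem}

\begin{proof}
Let $B=\{3,\dots,m+1\}$. Give a fraction $\delta=\lfloor n/2\rfloor/n\in[1/3,1/2]$ of the subjects the set $B\cup\{1\}$, and give the others $B\cup\{2\}$. Let $V_\delta=\delta(1-z_1)+(1-\delta)(1-z_2)$, so that $V_0$ is uniform. Taking $G_{m-1}=0$ on the negative axis,
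$$
\Pr(\bsz\in H_\epsilon)=\e\bigl(G_{m-1}(L+\log V_\delta)\bigr)\quad\text{and}\quad
G_m(L)=\e\bigl(G_{m-1}(L+\log V_0)\bigr).
$$
For fixed $v\in(0,1]$ and $r=L+\log v$, the series for $G_{m-1}$ gives $G_{m-1}(r)\sim g_m(r)/(1-1/c)$. Hence $G_{m-1}(L+\log v)/G_{m-1}(L)\to v^{c-1}$. The convergence is uniform on $[0,1]$, because the functions are monotone and the limit is continuous. By strict concavity, $\e(V_\delta^{c-1})-\e(V_0^{c-1})>0$. This difference is continuous in $\delta$, so it is bounded away from zero on $[1/3,1/2]$. The result follows.
\end{proof}

\section{CS Versus IGCS for Large $d$}\label{sec:error}

We now compare the attributions themselves. Both are linear in the responses and unaffected by adding a constant to them, so we take $0\le y_i\le1$. For general responses, the bounds should be multiplied by $\max_iy_i-\min_iy_i$.

Parametrize the diagonal by $\alpha=1-e^{-\tau}$ and let $Z(\tau)=\sum_ie^{-\tau|J_i|}$, including the target. Let $\Pr_\tau$, $\e_\tau$ and $\cov_\tau$ refer to the pair $(y,J)$ of a random subject, who is $i$ with probability $e^{-\tau|J_i|}/Z(\tau)$. Differentiating the ratio $\nu(\bsz)$ gives
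\begin{equation}\label{eq:cov}
\psi_j=-\int_0^\infty\cov_\tau\bigl(y,1\{j\in J\}\bigr)\rd\tau.
\end{equation}
Write $\bar y=\e_\tau(y)$ and $\mu=\e_\tau(|J|)=-Z'/Z$, and let $q=1/Z$ be the probability of the target. Then
\begin{equation}\label{eq:flow}
\int_0^\infty\mu\rd\tau=\log(n+1),\qquad
\bar y'=-\cov_\tau(y,|J|),\qquad
q'=q\mu\ge mq(1-q).
\end{equation}

\begin{theorem}\label{thm:norms}
Assume \eqref{eq:sep} with $2\le m<d$, and let $0\le y_i\le1$. Put
$$
m_*=\min(m,d-m),\qquad b=\frac{2+\log n}{4m},\qquad\lambda=\log\frac{d-1}{d-m}.
$$
Then
$$
\|\psi\|_\infty\le b,\quad
\|\psi\|_1\le2m_*b+1,\quad
\|\phi\|_\infty\le\frac1d\Bigl(1+\frac{1+\log n}\lambda\Bigr),\quad
\|\phi\|_2\le2\sqrt{\frac{\log(4n)}m}.
$$
\end{theorem}

\begin{proof}
Let $v=ne^{-m\tau}$. Define $h(\tau)=1/4$ if $v\ge1$ and $h(\tau)=v/(1+v)^2$ otherwise, so that $\int_0^\infty h\rd\tau=b$. For any set $A$ of subjects, either $A$ or its complement omits $t$, and that set has probability at most $v/(1+v)$. Hence
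\begin{equation}\label{eq:h}
|\cov_\tau(y,1_A)|\le{\Pr}_\tau(A)\bigl(1-{\Pr}_\tau(A)\bigr)\le h(\tau).
\end{equation}
With \eqref{eq:cov}, this proves the first bound.

For the second, let $S(\tau)=\sum_j|\cov_\tau(y,1\{j\in J\})|$, so that $\|\psi\|_1\le\int_0^\infty S\rd\tau$. By convexity, $|y-\bar y|\le\bar y+(1-2\bar y)y$ for $y\in[0,1]$. Using \eqref{eq:flow},
$$
S\le\e_\tau\bigl(|y-\bar y|\,|J|\bigr)
\le2\bar y(1-\bar y)\mu+(1-2\bar y)\cov_\tau(y,|J|)
\le\frac\mu2-\bigl(\bar y(1-\bar y)\bigr)'.
$$
Integrating gives $\|\psi\|_1\le\frac12\log(n+1)+\frac14\le2mb$. We can instead use $1\{j\notin J\}$ in each covariance. We have $|y_t-\bar y|\le1-q$, and $\e_\tau|y-\bar y|=2\cov_\tau(y,1\{y>\bar y\})\le2h$ by \eqref{eq:h}. Thus
$$
S\le\e_\tau\bigl(|y-\bar y|(d-|J|)\bigr)\le2(d-m)h+mq(1-q)\le2(d-m)h+q'.
$$
Integrating gives $\|\psi\|_1\le2(d-m)b+1$, which completes the second bound.

For the third, the increment in \eqref{eq:shap} has absolute value at most one. It vanishes unless $u_k$ misses $J_i\setminus\{j\}$ for some $i\ne t$. That has probability at most $n((d-m)/(d-1))^k=ne^{-\lambda k}$. Therefore
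$$
d|\phi_j|\le1+\int_0^\infty\min(1,ne^{-\lambda x})\rd x=1+\frac{1+\log n}\lambda.
$$

For the fourth, we argue as in \cite{ks}. The integrand in \eqref{eq:owen} equals $\cov(\nu(U_\alpha),1\{j\in U_\alpha\})/(\alpha(1-\alpha))$. The $d$ indicators are independent, so Bessel's and Minkowski's inequalities give
$$
\|\phi\|_2\le\int_0^1\frac{\operatorname{sd}(\nu(U_\alpha))}{\sqrt{\alpha(1-\alpha)}}\rd\alpha
=\int_0^\infty\frac{\operatorname{sd}(\nu(U_{1-e^{-\tau}}))}{\sqrt{e^\tau-1}}\rd\tau.
$$
The cohort mean equals $y_t$ except with probability at most $ne^{-m\tau}$, so its variance is at most $\min(1/4,ne^{-m\tau})$. With $\tau_0=\log(4n)/m$, we get
\[
\|\phi\|_2\le\int_0^{\tau_0}\frac{\mathrm d\tau}{2\sqrt\tau}
+\int_{\tau_0}^\infty\frac{e^{-m(\tau-\tau_0)/2}}{2\sqrt{\tau_0}}\rd\tau
=\sqrt{\tau_0}\Bigl(1+\frac1{\log(4n)}\Bigr)\le2\sqrt{\tau_0}.\qedhere
\]
\end{proof}

One might hope that $\psi-\phi$ is much smaller than these separate bounds suggest. In the worst case there is no cancellation at leading order. Let $\err_p=\err_p(n,d,m)$ be the supremum of $\|\psi-\phi\|_p$ over all data with $0\le y_i\le1$ that satisfy \eqref{eq:sep}.

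\begin{theorem}\label{thm:error}
Let $n,d\to\infty$ with $m/d\to a\in(0,1)$. For each fixed $1\le p<\infty$,
\begin{equation}\label{eq:errp}
\err_p\sim\frac{\bigl(2\min(a,1-a)\bigr)^{1/p}}{4a}\,\frac{\log n}{d^{1-1/p}}.
\end{equation}
If also $\log n=o(d)$, then
\begin{equation}\label{eq:errinf}
\err_\infty\sim\Bigl(\frac1{4a}+\frac1{\log(1/(1-a))}\Bigr)\frac{\log n}d.
\end{equation}
\end{theorem}

\begin{proof}
Let $p<\infty$. We use $\|\phi\|_p\le d^{1/p-1/2}\|\phi\|_2$ for $p\le2$, and $\|\phi\|_p\le\|\phi\|_2^{2/p}\|\phi\|_\infty^{1-2/p}$ for $p\ge2$. Theorem~\ref{thm:norms} then gives, uniformly in the data,
$$
\|\phi\|_p=O\bigl(d^{1/p-1}(\log n)^{\max(1/2,\,1-1/p)}\bigr)=o\bigl(d^{1/p-1}\log n\bigr).
$$
So it suffices to show that $\sup\|\psi\|_p\sim b(2m_*)^{1/p}$. Since $1/b=o(m_*)$, the upper bound follows from
$$
\|\psi\|_p\le\|\psi\|_1^{1/p}\|\psi\|_\infty^{1-1/p}\le b(2m_*+1/b)^{1/p}.
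$$

For the lower bound, choose disjoint $A,B,F\subseteq[d]$ with $|A|=|B|=m_*$ and $|F|=m-m_*$. Take $N=\lfloor n/2\rfloor$ subjects with $(y,J)=(1,F\cup A)$ and $N$ with $(y,J)=(0,F\cup B)$. Let $y_t=1/2$. If $n$ is odd, give the remaining subject response $1/2$ and any set of size $m$. Then $\bar y=1/2$ for all $\tau$. For each of the $2m_*$ variables $j\in A\cup B$, equation \eqref{eq:cov} gives
\begin{equation}\label{eq:cluster}
|\psi_j|=\frac12\int_0^\infty\frac{Ne^{-m\tau}}{1+ne^{-m\tau}}\rd\tau=\frac{N\log(n+1)}{2nm}\sim b.
\end{equation}
This proves \eqref{eq:errp}.

The upper bound in \eqref{eq:errinf} follows from Theorem~\ref{thm:norms} and the triangle inequality. Appendix~\ref{app:sup} constructs data that attain it asymptotically.
\end{proof}

\begin{corollary}
Let $n,d\to\infty$ with $m/d\to a\in(0,1)$, and fix $1\le p\le\infty$. Then $\err_p\to0$ if and only if $d^{1-1/p}/\log n\to\infty$.
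\end{corollary}

\begin{proof}
For $p<\infty$ this follows from \eqref{eq:errp}. For $p=\infty$, Theorem~\ref{thm:norms} gives $\err_\infty=O(\log(n)/d)$, and $\err_\infty\ge\err_1/d$ gives a lower bound of the same order.
\end{proof}

Uniform agreement therefore requires $d\gg\log n$ in $\ell_\infty$ and $d\gg(\log n)^2$ in $\ell_2$. In $\ell_1$, the worst case error grows like $\log n$ whatever the growth of $d$.

\begin{remark}
A tiny exceptional set is compatible with these errors because IGCS is accumulated almost entirely inside it. The diagonal leaves $H_\epsilon$ when $Z(\tau)=1+\epsilon$. Since $S\le\mu=-Z'/Z$, the rest of the diagonal contributes at most $\log(1+\epsilon)\le\epsilon$ to $\psi$ in $\ell_1$ norm.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Size of the Bounds}

Table~\ref{tab:volume} evaluates the volume bounds for $n=2000$, about the sample size in the experiments of \cite{hmo}. It includes the elementary Markov bound $n2^{-m}/\epsilon$, which also holds outside the range \eqref{eq:range}.

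\begin{table}[ht]
\centering
\begin{tabular}{rccc}
\toprule
$m=ad$ & Equation \eqref{eq:old} & Markov & Theorem~\ref{thm:volume} (attained)\\
\midrule
40 & above $1$ & $1.8\times10^{-7}$ & $2.5\times10^{-10}$\\
100 & $5.6\times10^{-3}$ & $1.6\times10^{-25}$ & $2.8\times10^{-55}$\\
\bottomrule
\end{tabular}
\caption{Bounds on the volume of $H_\epsilon$ for $n=2000$ and $\epsilon=0.01$. Both rows satisfy \eqref{eq:range}.}
\label{tab:volume}
\end{table}

For the two clusters in the proof of Theorem~\ref{thm:error}, with $n=2N$, CS can be found exactly. A variable $j\in A$ changes the cohort mean only if it is the first member of $F\cup A$ to arrive. The change is then $-N/(2N+2)$, whether or not the other cluster remains. Thus $\phi_j=-N/((2N+2)m)$ on $A$. By symmetry, $\phi_j$ has the opposite value on $B$, and both methods give zero to the other variables. For $n=2000$, $d=1024$ and $m=100$, equation \eqref{eq:cluster} gives $\|\psi-\phi\|_1\approx2.80$, while $\|\phi\|_1\approx1.00$.

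\subsection{Opposite Signs for Every Variable}

In the last example, the two methods rank the variables in the same way. They need not do so. Let $d=2m$ and split $[d]$ into halves $A$ and $B$. Put
$$
\eta=\tfrac56-2\log\tfrac32\approx0.0224,\qquad c_1=\tfrac13+\eta,\qquad c_2=\tfrac14-\tfrac34\eta.
$$
Take $y_t=0$ and $n=5$. One subject has $(y,J)=(-c_1,A)$, two have $(-c_2,B)$, and two have $(1-c_1-c_2,[d])$. These responses have range less than one. With $\xi=\prod_{j\in A}(1-z_j)$ and $\zeta=\prod_{j\in B}(1-z_j)$, the denominator of $\nu$ is $(1+\xi)(1+2\zeta)$, and
$$
\nu=PQ-c_1P-c_2Q,\qquad P=\frac\xi{1+\xi},\qquad Q=\frac{2\zeta}{1+2\zeta}.
$$

In CS, $PQ$ drops from $1/3$ to $0$ at the first arrival, which is in $A$ with probability $1/2$. Hence $\sum_{j\in A}\phi_j=-1/6+c_1/2=\eta/2$. On the diagonal $\xi=\zeta$, so
$$
\sum_{j\in A}\psi_j=\frac{c_1}2-\int_0^1\frac{2x}{(1+2x)(1+x)^2}\rd x
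=\frac{c_1}2-1+2\log\frac32=-\frac\eta2.
$$
Both vectors sum to $\nu([d])-\nu(\emptyset)=0$ and are constant on each half. It follows that $\psi=-\phi$, with $|\phi_j|=\eta/d$ for all $j$, in every even dimension.

\section{Conclusion}\label{sec:conc}

The exceptional set of \cite{hmo} is largest when all subjects differ from the target in the same $m$ variables, and its volume is then a Poisson tail probability. This settles the volume question throughout the range where their bound is informative. We have not determined the exact worst case outside \eqref{eq:range}, or the best lower order term in that condition.

Their assumption on the data also controls the actual error of IGCS, at the sharp rate $d^{1/p-1}\log n$ in $\ell_p$. These are worst case results, and they do not conflict with the good performance that \cite{hmo} report on real data. They do show that a guarantee on signs, rankings or relative errors must use more than the number of dissimilar variables.

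\appendix
\section{Lower Bound for a Single Variable}\label{app:sup}

Here we complete the proof of \eqref{eq:errinf}. The construction uses two large clusters, which dominate the soft cohort but leave the actual cohort almost at once. A smaller, scattered group then determines CS and moves it in the opposite direction.

Assume that $m/d\to a\in(0,1)$, $n\to\infty$ and $\log n=o(d)$, and write $\lambda_a=-\log(1-a)$. Let $N=\lfloor(n-n/\log n)/2\rfloor$ and $n'=n-2N\sim n/\log n$. Fix an $m$-element set $B\subseteq\{2,\dots,d\}$, and let $B_1,\dots,B_{n'}$ be independent uniformly random $m$-element subsets of $\{2,\dots,d\}$. Take $y_t=0$ and the following groups of subjects.
\begin{center}
\begin{tabular}{cccc}
\toprule
Group & Size & Response & Dissimilarity set\\
\midrule
1 & $N$ & 0 & $B\cup\{1\}$\\
2 & $N$ & 1 & $B$\\
3 & $n'$ & 1 & $B_i\cup\{1\}$\\
\bottomrule
\end{tabular}
\end{center}
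Fix $0<\delta<1$.

We begin with IGCS. Let $q_1,q_2,q_3$ be the probabilities of the groups under $\Pr_\tau$. They do not depend on the sets $B_i$. Equation \eqref{eq:cov} becomes
$$
\psi_1=\int_0^\infty(q_1q_2-qq_3)\rd\tau.
$$
By \eqref{eq:flow}, $\int_0^\infty qq_3\rd\tau\le\int_0^\infty q(1-q)\rd\tau\le1/m$. Uniformly for $\tau\le(1-\delta)\log(n)/m$, we have $\tau\to0$ and $Ne^{-m\tau}\to\infty$. As $n'/N\to0$, it follows that $q_1q_2\to1/4$ uniformly on that interval. Thus, for every choice of the $B_i$,
\begin{equation}\label{eq:psilow}
\psi_1\ge(1-\delta-o(1))\frac{\log n}{4ad}.
\end{equation}

For CS, take $u_k$ as in \eqref{eq:shap} with $j=1$, independently of the $B_i$. The probability that $u_k$ misses $B$ is
$$
\pi_k=\binom{d-1-m}k\Big/\binom{d-1}k\le\Bigl(1-\frac md\Bigr)^k.
$$
Given $u_k$, the number $T_k$ of group 3 subjects in its cohort is binomial with parameters $n'$ and $\pi_k$. If $u_k$ meets $B$, then adding variable $1$ changes the cohort mean from $T_k/(T_k+1)$ to $0$. Otherwise the increment is at most $1$. Taking expectations over the $B_i$ as well, and using $\sum_k\pi_k\le d/m$, we get
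$$
\e(\phi_1)\le\frac2m-\frac1d\sum_{k=0}^{d-1}\e\Bigl(\frac{T_k}{T_k+1}\Bigr).
$$
Uniformly for $k\le(1-\delta)\log(n)/\lambda_a$, which is $o(d)$, we have
$$
n'\pi_k\ge n'\Bigl(1-\frac m{d-k}\Bigr)^k\ge n^{\delta-o(1)}\to\infty.
$$
For these $k$, $\e(1/(T_k+1))\le1/(n'\pi_k)\to0$ uniformly. The other terms in the sum are nonnegative. Hence some choice of the $B_i$ has
\begin{equation}\label{eq:phihigh}
\phi_1\le-(1-\delta-o(1))\frac{\log n}{\lambda_ad}.
\end{equation}
Subtracting \eqref{eq:phihigh} from \eqref{eq:psilow} and letting $\delta\downarrow0$ gives the lower bound in \eqref{eq:errinf}. \qed

\end{document}
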